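# Blind Spots of Randomized Signatures with Piecewise Affine Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized signature of a path is the terminal value of a neural differential equation driven by that path. Akyildirim, Gambara, Teichmann and Zhou stated that, for bounded entire activations, one random reservoir of fixed dimension is universal when it is run from all initial values. We show that this statement cannot be extended to ReLU, leaky ReLU or hard tanh. For every system of continuous piecewise affine vector fields, in every dimension, we give three constructions. The first, for paths without time augmentation, is a loop with non-trivial signature that returns every initial value to itself. The second, for time-augmented series with a large number $n$ of steps, is a finite labelled data set that no linear readout over all initial values can fit. Polynomial readouts of degree up to $n^\kappa$, for some $\kappa>0$, fail as well. The third is a fake $n$-step Brownian motion whose second half is a function of its first half with probability at least $1-e^{-\sqrt n}$, although any $n^\kappa$ initial values give terminal states with exactly the genuine joint law. All three constructions depend on the vector fields. We also exhibit non-constant bounded $C^\infty$ activations for which universality fails under an explicit open condition on the weights. The analytic case is not decided here.

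*Keywords:* Signature, Randomized signature, Reservoir computing, Universal approximation, ReLU, Anomaly detection

## 1. Introduction

An anomaly detector sees a time series only through its features. If a manipulation leaves the law of the features unchanged, no amount of training data will reveal it. It is therefore important to know which feature maps lose information.

Signatures lose none: linear functionals of the signature of a time-augmented path approximate every continuous functional on a compact set. Their size grows exponentially with the level, which has motivated randomized signatures (Cuchiero et al., 2022). These are the terminal values of

$$dy_t=\sum_{i=0}^d\sigma(A_iy_t+b_i)\,dX^i_t,\qquad y_0\in\mathbb R^k, \tag{1}$$

with random weights $A_i,b_i$ and $X^0_t=t$. Akyildirim et al. (2022) use them to distinguish real from fake geometric Brownian motions and to detect pump and dump schemes. Their theoretical justification is the statement that, for bounded entire $\sigma$ and fixed $k$, linear combinations of the terminal values over all initial values are dense in $C(K)$ for compact sets $K$ of paths.

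The closest work to ours is Glückstad et al. (2025). They point out that the proposed proof needs a linear independence of iterated vector fields which fails at high order. They state as a conjecture, for paths without time augmentation, that the flow of (1) determines the signature. For exponential fields of depth two they recover the signature up to level $k+1$. The algebraic identities that obstruct the proof are tensors, not paths or measures on paths, so they do not by themselves refute either reconstruction or density.

Piecewise linear activations are a natural case in which to test both statements. ReLU reservoirs are studied in the infinite-width limit by Muça Cirone et al. (2023), and neural controlled equations are universal when the dimension and the vector fields may vary (Kidger et al., 2020). For one fixed ReLU system there is no obvious obstruction. Its features can span an infinite-dimensional space and can separate all time-augmented paths (Remark 2.4). We know of no earlier result that decides universality for this class.

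We make four contributions. The first three hold for every continuous piecewise affine system, hence for ReLU networks of any width and depth and with arbitrary weights. First, without time augmentation the flow never determines the signature (Theorem 3.2). Second, with time augmentation linear readouts are never universal, and on long series of $n$ steps even readouts combining $n^\kappa$ initial values at a time fail (Theorem 3.4). Third, the failure also affects typical paths: discretely sampled Brownian motion has an almost singular forgery with exactly the same feature laws (Theorem 3.3). Finally, analyticity cannot be replaced by $C^\infty$ smoothness in either the density statement or the reconstruction conjecture (Theorem 3.8).

Several ideas are borrowed. The order of a readout and the use of parity come from Minsky and Papert (1969). The fake process is in the spirit of the weak Brownian motions of Föllmer et al. (2000). Commutators are used to produce relations among piecewise linear homeomorphisms of the line by Brin and Squier (1985), and our nested commutator is the classical Brunnian word (see Demaine et al., 2014). Lemma 2.5 is related to the observability arguments by which Camlibel et al. (2006) exclude infinitely many switches in finite time for conewise linear systems.

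Section 2 introduces the setting and the main estimate. Section 3 contains the constructions, and Section 4 concludes.

## 2. Methodology

A piecewise affine system behaves like an affine one except when its state crosses one of finitely many hyperplanes. We show that such crossings can only happen when a linear functional of the truncated signature is small.

### 2.1 Signatures

Fix $d,k\ge1$. Paths take values in $\mathbb R^{d+1}$, with basis $e_0,\dots,e_d$, and are piecewise linear unless stated otherwise. A path $Z$ is *time-augmented* if $Z^0_t=t$. An *$n$-step path* is a time-augmented path on $[0,T]$ that starts at $0$ and is linear between the times $jT/n$. We write $|Z|$ for the length in the $\ell^1$ norm, juxtaposition for concatenation, and $Z^{-1}$ for the reversed path.

Throughout, $N=2k$. Let $T^N$ be the tensor algebra truncated at level $N$, with basis $(e_w)$ indexed by the words of length $|w|\le N$, and put $M=\dim T^N$. We give $T^N$ the $\ell^1$ norm, which is submultiplicative, and its dual the $\ell^\infty$ norm. The truncated signature over $[s,t]$ is $S_N(Z)_{s,t}$, and $S_N(Z)_t=S_N(Z)_{0,t}$. The full signature is $S(Z)$.

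We use the following standard facts (Friz and Victoir, 2010):

- the signature of a concatenation is the product of the signatures (Chen's identity);
- a product of two coordinates of $S_N$ is a linear functional of $S_{2N}$;
- $S_N$ is Lipschitz in the total variation norm on bounded sets;
- level $j$ has norm at most $|Z|^j/j!$, so $\|S_N(Z)_{s,t}\|\le eL^N$ whenever $L\ge\max(1,|Z|)$.

**Lemma 2.1.** *There is a time-augmented polynomial path $Y$ on $[0,1]$ such that*

$$\Delta(t_1,\dots,t_M)=\det\big(S_N(Y)_{t_1},\dots,S_N(Y)_{t_M}\big)$$

*is a non-zero polynomial.*

*Proof.* By Chen's identity, the truncated signatures of time-augmented paths of arbitrary duration span a subalgebra of $T^N$. It contains $\exp(tv)$ for all $t\ge0$ when $v=e_0$ or $v=e_0+e_i$ with $i\ge1$. Differentiating at $t=0$ shows that it contains these vectors $v$, so it equals $T^N$.

Signatures are invertible. Hence any time-augmented path can be extended so that its signature leaves a given proper subspace. Repeating this gives one path and $M$ times at which its truncated signatures form a basis.

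Rescaling the time coordinate multiplies each signature coordinate by a non-zero constant, so we may take the duration to be $1$. Finally, approximate the derivatives of the other components in $L^1$ by polynomials. The determinant stays non-zero. ∎

### 2.2 Piecewise affine randomized signatures

**Definition 2.2 (Piecewise affine system).** Continuous vector fields $V_0,\dots,V_d$ on $\mathbb R^k$ form a *piecewise affine system* if there are non-constant affine functions $\ell_1,\dots,\ell_H$, with $H\ge1$, such that every $V_i$ is affine on every *chamber*. A chamber is a connected component of the complement of the hyperplanes $\{\ell_j=0\}$. We write $V_i^c$ for the affine field that agrees with $V_i$ on the chamber $c$.

This covers (1) for ReLU, leaky ReLU and hard tanh with $H\le2k(d+1)$, whatever the weights. It also covers deep networks with these activations. The fields are globally Lipschitz. We denote by $\Phi_X(y)$ the terminal value of

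$$dy_t=\sum_{i=0}^dV_i(y_t)\,dX^i_t,\qquad y_0=y,$$

and by $\Phi^c_X$ the corresponding affine map for the fields $V_i^c$.

**Definition 2.3 (Order of a readout).** A *readout of order $r$* is a finite sum of functions

$$X\mapsto f\big(\Phi_X(y_1),\dots,\Phi_X(y_r)\big),$$

where the real function $f$ and the initial values $y_1,\dots,y_r$ are arbitrary and may change from term to term.

The linear combinations considered by Akyildirim et al. (2022) have order $1$. Every polynomial of degree at most $r$ in the features, over all initial values, has order $r$.

**Remark 2.4.** Take $k=2$, $d=1$, $V_0=(1,0)$ and $V_1(s,z)=(0,s_+)$. For time-augmented $X$, the second coordinate of $\Phi_X(s,0)$ is $\int_0^T(t+s)_+\,dX^1_t$. Its derivative in $s\in(-T,0)$ is $X^1_T-X^1_{-s}$, so the flow determines the path. For $n$-step paths, the $n$ initial values with $s=-jT/n$, $0\le j<n$, already suffice, since they give an invertible triangular system for the increments.

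For $0<\lambda\le1$ and $\tau\in\{\lambda,\lambda^2\}$, put $\delta Z=(\tau Z^0,\lambda Z^1,\dots,\lambda Z^d)$. The next lemma is uniform in the initial value and needs no transversality assumption.

**Lemma 2.5 (Crossing lemma).** *For every piecewise affine system there is a constant $C_0$ with the following property. Let $L\ge1$ and suppose that*

$$\varepsilon:=C_0\lambda L^{2N+1}\le1.$$

*Fix $y\in\mathbb R^k$ and $J\subset\{1,\dots,H\}$. Let $\mathcal Z$ be a set of paths $Z$ with $|Z|\le L$ such that the trajectory $y_t$ from $y$ driven by $\delta Z$ meets no hyperplane with index outside $J$. Then one of the following holds.*

*(a) There is a chamber $c$ such that all these trajectories solve the equation with the affine fields $V_i^c$.*

*(b) There are $j\in J$ and a functional $\varphi$ on $T^N$ of norm one such that, for all $Z\in\mathcal Z$ and all $t$,*

$$\ell_j(y_t)=0\quad\Longrightarrow\quad|\langle\varphi,S_N(Z)_t\rangle|\le\varepsilon.$$

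*Proof.* We may assume that $\mathcal Z$ is non-empty. All trajectories stay in the open convex set $\Omega$ on which each $\ell_j$ with $j\notin J$ has the same strict sign as at $y$. Fix a chamber $c\subset\Omega$. If $J=\emptyset$, then $\Omega=c$ and (a) holds. Assume $J\ne\emptyset$. The constants below depend only on the system, since there are finitely many choices of $J$ and $c$.

Any two chambers in $\Omega$ are joined by a generic segment, which crosses only hyperplanes indexed by $J$, one at a time. By continuity, crossing $\{\ell_j=0\}$ changes the affine formula for $V_i$ by $\ell_j$ times a constant vector. Hence

$$|V_i(x)-V_i^c(x)|\le C\max_{j\in J}|\ell_j(x)|,\qquad x\in\Omega. \tag{2}$$

Let $W_0=\tau V_0^c$ and $W_i=\lambda V_i^c$ for $i\ge1$. These fields act by differentiation on the $(k+1)$-dimensional space of affine functions. For words put $W_{iw}=W_iW_w$, and define $V^c_w$ likewise.

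The spaces $\operatorname{span}\{V^c_v\ell_j:|v|\le m\}$ start in dimension one and grow strictly with $m$ until they stabilize. They therefore stabilize by $m=k$. Since $\lambda^2\le\tau\le\lambda$, it follows for $|w|=N+1=2k+1$ that, pointwise,

$$|W_w\ell_j|\le C\lambda^{2k+1}\max_{|v|\le k}|V_v^c\ell_j|\le C\lambda\max_{|v|\le k}|W_v\ell_j|. \tag{3}$$

For $j\in J$ define a functional $\zeta_t^j$ on $T^N$ by $\langle\zeta^j_t,e_w\rangle=(W_w\ell_j)(y_t)$, and put $|\zeta_t|=\max_{j\in J}\|\zeta^j_t\|$. The chain rule, (2) and (3) give, for fixed $x\in T^N$ and almost every $s$,

$$\Big|\frac d{ds}\langle\zeta^j_s,x\rangle-\langle\zeta_s^j,\dot Z_s\otimes x\rangle\Big|\le C\lambda\,|\zeta_s|\,\|x\|\,|\dot Z_s|.$$

Here (2) controls the replacement of $V_i$ by $V_i^c$, and (3) controls the terms lost by truncation.

Now take $x_s=S_N(Z)_{s,t}\otimes e_w$, which satisfies $\dot x_s=-\dot Z_s\otimes x_s$. Integrating the derivative of $\langle\zeta^j_s,x_s\rangle$ over $[0,t]$ gives

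$$\big|\langle\zeta^j_t,e_w\rangle-\langle\zeta^j_0,S_N(Z)_t\otimes e_w\rangle\big|\le C_1\lambda L^{N+1}\sup_s|\zeta_s|. \tag{4}$$

Put $C_0=2eC_1$. Then $C_1\lambda L^{N+1}\le1/2$, and (4) implies $\sup_s|\zeta_s|\le2eL^N|\zeta_0|$. Taking the empty word in (4), we obtain

$$\big|\ell_j(y_t)-\langle\zeta^j_0,S_N(Z)_t\rangle\big|\le\varepsilon|\zeta_0|,\qquad j\in J.$$

The functionals $\zeta_0^j$ do not depend on $Z$. If they all vanish, then every $\ell_j$ with $j\in J$ vanishes along every trajectory, and (2) gives (a). Otherwise choose $j$ with $\|\zeta_0^j\|=|\zeta_0|$ and put $\varphi=\zeta_0^j/|\zeta_0|$. This gives (b). ∎

## 3. Applications

### 3.1 Invisible loops

In this subsection $X^0$ is an ordinary input channel, as in the reconstruction problem of Glückstad et al. (2025).

An *axis path* is a concatenation of segments parallel to the coordinate axes. It is reduced by repeatedly merging adjacent parallel segments and deleting segments of length zero. Reduction changes neither the flow nor the signature. We call an axis path *non-trivial* if its reduced form is non-empty.

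Suppose the reduced form has increments $s_1e_{i_1},\dots,s_me_{i_m}$. Consecutive letters differ, so the signature coefficient of the word $i_1\cdots i_m$ is $s_1\cdots s_m\ne0$. Thus a non-trivial axis path has signature different from $1$. We write $[x,z]=xzx^{-1}z^{-1}$.

**Lemma 3.1.** *Let $u_1,\dots,u_p$ and $g$ be axis paths with $g$ non-trivial, and let $\theta>0$. There are axis paths $v_1,\dots,v_p$ of length at most $\theta$ such that*

$$\Gamma=[\dots[[g_1,g_2],g_3],\dots,g_p],\qquad g_a=u_av_a\,g\,v_a^{-1}u_a^{-1}, \tag{5}$$

*is non-trivial.*

*Proof.* Take $v_1$ empty. Suppose that the nested commutator $\Gamma'$ of $g_1,\dots,g_{a-1}$ is non-trivial, and put $w=u_a^{-1}\Gamma'u_a$. Choose $0<s\le\theta/3$ smaller than all segment lengths in the reduced forms of $w$ and $g$. Let $x$ and $z$ be the segments $se_0$ and $se_1$, and put $v_a=xzx$. Then $[\Gamma',g_a]$ is conjugate to

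$$(x^{-1}wx)\,z\,(xgx^{-1})\,z^{-1}\,(x^{-1}w^{-1}x)\,z\,(xg^{-1}x^{-1})\,z^{-1}.$$

By the choice of $s$, each parenthesis reduces to a non-empty path that begins and ends with a segment parallel to $e_0$. No further reduction is possible. ∎

We regard (5) as an unreduced concatenation of at most $2^{p+1}$ factors $g_a^{\pm1}$. The copy of $g^{\pm1}$ in the middle of a factor $g_a^{\pm1}$ is called an *$a$-visit*. We use the following property.

> (B) If, for some $a$, a trajectory driven by $\Gamma$ ends every $a$-visit in the state in which it began that visit, then the whole trajectory ends at its initial value.

Indeed, each factor $g_a^{\pm1}$ then returns the state unchanged, so these factors can be deleted. What remains of the nested commutator cancels.

**Theorem 3.2.** *For every piecewise affine system and every $\rho>0$ there is a closed piecewise linear path $\Gamma$ in $\mathbb R^{d+1}$, not time-augmented, such that*

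$$|\Gamma|\le\rho,\qquad S(\Gamma)\ne1,\qquad\Phi_\Gamma(y)=y\ \text{ for all }y\in\mathbb R^k.$$

*In particular, for every path $X$, the paths $X$ and $X\Gamma$ have the same flow and different signatures.*

*Proof.* We prove the following statement by induction on $h$.

> $P(h)$: There are arbitrarily short non-trivial axis paths $g$ such that $\Phi_g^c=\mathrm{id}$ for all chambers $c$, and every trajectory driven by $g$ that meets at most $h$ of the hyperplanes ends at its initial value.

By reversing trajectories, $g^{-1}$ then has the same properties.

For $h=0$, let $g(s)$ be the path that alternates between the directions $e_0$ and $e_1$ with small positive lengths $s_1,\dots,s_q$. The map $s\mapsto(\Phi^c_{g(s)})_c$ is continuous, and the dimension of its target does not depend on $q$. For large $q$ it is not injective, by invariance of domain. Choose $s\ne s'$ with the same image and put $g=g(s)g(s')^{-1}$. A trajectory that meets no hyperplane stays in one chamber, so $P(0)$ follows.

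Assume $P(h)$ and let $\rho>0$. The truncated signatures of axis paths span a subalgebra containing $1$ and every $e_i$, so they span $T^N$. Choose axis paths $u_1,\dots,u_M$ and $\gamma\in(0,1)$ such that

$$\max_a|\langle\varphi,S_N(u_a)\rangle|\ge3\gamma\qquad\text{whenever }\|\varphi\|=1.$$

Put $L=2^{M+1}(2\max_a|u_a|+3)$. Choose $\lambda\le1$ with $\lambda L\le\rho$ and $C_0\lambda L^{2N+1}\le\gamma$.

By Chen's identity, $S_N(g_a^{\pm1})\to1$ as the lengths of $g$ and $v_a$ tend to zero. Hence there is $\theta\in(0,1]$ such that, whenever $g$ and all $v_a$ have length at most $\theta$, the path (5) with $p=M$ satisfies

$$\|S_N(\Gamma)_t-S_N(u_a)\|\le\gamma\qquad\text{during every }a\text{-visit}. \tag{6}$$

Choose $g$ with $|g|\le\theta$ such that the scaled path $\lambda g$ has the properties in $P(h)$. Choose the $v_a$ by Lemma 3.1. Then $\lambda\Gamma$ is non-trivial, has length at most $\rho$, and has identity flow in every affine system $V^c$.

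Consider a trajectory driven by $\lambda\Gamma$, and suppose that the set $J$ of hyperplanes it meets has at most $h+1$ elements. Apply Lemma 2.5 with $\tau=\lambda$ and $\mathcal Z=\{\Gamma\}$. In case (a) the trajectory ends at its initial value.

In case (b), choose $a$ with $|\langle\varphi,S_N(u_a)\rangle|\ge3\gamma$. By (6), we have $|\langle\varphi,S_N(\Gamma)_t\rangle|\ge2\gamma>\varepsilon$ during every $a$-visit. These visits therefore avoid $\{\ell_j=0\}$ and meet at most $h$ hyperplanes. By $P(h)$ each of them returns its initial state, and (B) applies. This proves $P(h+1)$.

The statement $P(H)$ is the theorem. The path is closed because it is a commutator. ∎

### 3.2 Fake Brownian motion

We now return to time-augmented paths. By Remark 2.4 the flow may then determine the path. Nevertheless, readouts of low order cannot use all of this information.

Fix $T>0$, $\mu\in\mathbb R^d$ and a positive definite matrix $\Sigma$. Let $P_n$ be the law of the $n$-step path whose spatial increments are independent with law $\mathcal N(\mu T/n,\Sigma T/n)$. This is the interpolated log-price of a geometric Brownian motion.

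**Theorem 3.3.** *For every piecewise affine system there is $\kappa>0$, depending only on $k,d,H$, such that for all sufficiently large $n$ there is a law $Q_n$ on $n$-step paths with the following properties.*

*(i) For every $r\le n^\kappa$ and all $y_1,\dots,y_r\in\mathbb R^k$, the vector $(\Phi_X(y_1),\dots,\Phi_X(y_r))$ has the same law under $Q_n$ as under $P_n$.*

*(ii) With $Q_n$-probability at least $1-e^{-\sqrt n}$, the last $\lceil n/2\rceil$ increments equal a fixed Borel function of the first $\lfloor n/2\rfloor$ increments.*

*The event in (ii) is $P_n$-null, so the total variation distance between $P_n$ and $Q_n$ is at least $1-e^{-\sqrt n}$.*

The point of (i) is that one law $Q_n$ serves for all choices of initial values at once. Any classifier based on at most $n^\kappa$ of them has its ROC curve exactly on the diagonal.

**Theorem 3.4.** *For every piecewise affine system and all sufficiently large $n$, there are a non-empty finite set $K_n$ of $n$-step paths and labels $\chi:K_n\to\{-1,1\}$ such that every readout $F$ of order at most $n^\kappa$ satisfies*

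$$\sum_{X\in K_n}\chi(X)F(X)=0,\qquad\text{and hence}\qquad\max_{K_n}|\chi-F|\ge1. \tag{7}$$

*Moreover, there is one set $K$ of time-augmented paths, compact in the total variation norm, such that for no $r$ are the continuous readouts of order $r$ dense in $C(K)$.*

The proofs occupy the rest of this subsection. An invertible linear change of the fields absorbs $T$, $\mu$ and $\Sigma$ and keeps the same hyperplanes. We may therefore take the driver to be $\delta Z$ with $\lambda=n^{-1/2}$ and $\tau=\lambda^2$. Here $Z$ has increments $(1,\xi_i)$, and the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^d$.

#### 3.2.1 Slots and blocks

Let $n_{\rm ch}$ be the number of chambers, put $D=1+M+n_{\rm ch}(k^2+k)$, and fix $q$ with $qd>D$. A *slot* is a group of $q$ consecutive steps. Its *content* $\eta\in\mathbb R^{qd}$ lists its increments $\xi_i$ and defines a path $Z_\eta$. Its *summary* is

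$$\Psi(\eta)=\Big(|\eta|_2^2,\ S_N(Z_\eta),\ \big(\Phi^c_{\delta Z_\eta}\big)_c\Big)\in\mathbb R^D.$$

**Lemma 3.5.** *For standard Gaussian $\eta$, the conditional law of $\eta$ given $\Psi(\eta)$ is almost surely atomless.*

*Proof.* The map $\Psi$ is real analytic, so it attains its maximal rank $D'\le D<qd$ on an open set of full measure. By the constant rank theorem, this set splits into countably many Borel pieces, each contained in a chart $(x',x'')\in\mathbb R^{D'}\times\mathbb R^{qd-D'}$ in which $\Psi$ is an injective function of $x'$. The Gaussian law has a density in each chart. Hence the conditional law given $\Psi$ and the piece is atomless. The conditional law given $\Psi$ is a countable mixture of such laws. ∎

Put $\kappa_0=4^{-H}/(8N+8)$. Let $m_0$ be the largest multiple of $q$ not exceeding $n^{\kappa_0}$, and let $m_h=m_0^{4^h}$. Then

$$m_H^{4N+4}\le\sqrt n. \tag{8}$$

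A *block of level $h$* consists of $m_h$ consecutive steps. A block of level $0$ is divided into slots. A block $B$ of level $h\ge1$, with $m=m_h$ steps, is divided into $p=m^{3/4}$ blocks $B_1,\dots,B_p$ of level $h-1$, called its *children*.

Let $\tilde Z$ be the part of $Z$ in $B$, with the time coordinate divided by $m$ and the other coordinates divided by $\sqrt m$. Let $\mathbf S_a$ be the truncated signature of $\tilde Z$ from the start of $B$ to the start of $B_a$. For $\|\varphi\|=1$, call $B_a$ *$\varphi$-bad* if

$$|\langle\varphi,\mathbf S_a\rangle|\le3m^{-1/8}\|\mathbf S_a\|.$$

Let $\beta(B)$ be the maximum, over all such $\varphi$, of the proportion of $\varphi$-bad children. By Chen's identity it depends only on the summaries of the slots.

**Lemma 3.6.** *There are $C,\omega>0$, depending only on $k$ and $d$, such that $\mathbb E\,\beta(B)\le Cm^{-\omega}$.*

We use the inequality of Carbery and Wright (2001, Theorem 8). If $F$ is a non-zero polynomial of degree at most $\nu$ and $\mathbb P$ has a log-concave density, then

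$$\mathbb P\big(|F|\le u\|F\|_{L^2}\big)\le C\nu u^{1/\nu},\qquad u>0, \tag{9}$$

with an absolute constant $C$.

*Proof.* We may assume that $m$ is large. For $\mathbf a\in\{1,\dots,p\}^M$ put $F_{\mathbf a}=\det(\mathbf S_{a_1},\dots,\mathbf S_{a_M})$.

Suppose that all the children $B_{a_i}$ are $\varphi$-bad. Choose a word $w$ with $|\langle\varphi,e_w\rangle|=1$, and replace row $w$ of the matrix by $(\langle\varphi,\mathbf S_{a_i}\rangle)_i$. This preserves the absolute value of the determinant, so

$$|F_{\mathbf a}|\le3\,M!\,m^{-1/8}\prod_i\|\mathbf S_{a_i}\|. \tag{10}$$

Condition (10) no longer involves $\varphi$. Thus $\beta(B)^M$ is at most the proportion of tuples satisfying (10). By Jensen's inequality, it suffices to bound the probability of (10), averaged over $\mathbf a$, by a constant times a negative power of $m$.

In $T^{2N}$, the expected signature of one step of $\tilde Z$ has norm at most $1+C/m$. By independence and Chen's identity, the expected signature of at most $m$ steps has norm at most $e^C$. Squares of coordinates of $S_N$ are linear in $S_{2N}$, so $\mathbb E\|\mathbf S_a\|^2\le C$. Hence, outside an event of probability at most $Cm^{-1/(8M)}$, condition (10) implies $|F_{\mathbf a}|\le m^{-1/16}$.

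Row $w$ of the matrix is a homogeneous polynomial in $\xi\in\mathbb R^{md}$, whose degree is the number of non-zero letters of $w$. So $F_{\mathbf a}$ is homogeneous of a degree $\nu\ge1$ depending only on $k$ and $d$. For a unit vector $x$, Gaussian integration by parts gives

$$\nu!\,F_{\mathbf a}(x)=\mathbb E\big[F_{\mathbf a}(\xi)\,\mathrm{He}_\nu(\langle\xi,x\rangle)\big],$$

where $\mathrm{He}_\nu$ is the monic Hermite polynomial. By Cauchy–Schwarz and homogeneity,

$$|F_{\mathbf a}(x)|\le|x|_2^\nu\,\|F_{\mathbf a}\|_{L^2}\qquad\text{for all }x. \tag{11}$$

Take $Y$ from Lemma 2.1, and let $x_i$ be the spatial part of $\sqrt m\,(Y_{i/m}-Y_{(i-1)/m})$. Then $|x|_2\le C$. The corresponding path $\tilde Z$ is the linear interpolation of $Y$, which is within $C/m$ of $Y$ in total variation. Therefore

$$F_{\mathbf a}(x)=\Delta(t_{\mathbf a})+O(1/m),\qquad t_{\mathbf a}=\big((a_i-1)/p\big)_i.$$

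The polynomial $\Delta$ is Lipschitz on $[0,1]^M$, and the grid has mesh $m^{-3/4}$. So the proportion of tuples with $|\Delta(t_{\mathbf a})|\le m^{-1/32}$ is at most the volume of $\{|\Delta|\le2m^{-1/32}\}$. By (9) on the cube, this is at most a constant times a negative power of $m$.

For every other tuple, (11) gives $\|F_{\mathbf a}\|_{L^2}\ge m^{-1/32}/C$. Then (9) for the Gaussian law gives $\mathbb P(|F_{\mathbf a}|\le m^{-1/16})\le Cm^{-1/(32\nu)}$. ∎

#### 3.2.2 Neutral states

Fix the summaries of the slots. A content of a slot is *admissible* if it has the prescribed summary. Admissible contents can be chosen separately in each slot. A state $z\in\mathbb R^k$ is *neutral* for a slot if $\Phi_{\delta Z_\eta}(z)$ is the same for all admissible $\eta$. The neutral states form a closed set.

Call a block *tame* if $q+\sqrt{qd}\,|\eta|_2\le\sqrt{m_0}$ in each of its slots. This condition depends only on the summaries, and it implies $|Z_\eta|\le\sqrt{m_0}$ for all admissible contents. Define $\bar\beta(B)=0$ at level $0$, and at higher levels

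$$\bar\beta(B)=\beta(B)+\frac1p\sum_{a=1}^p\bar\beta(B_a).$$

**Lemma 3.7.** *Let $n$ be sufficiently large and let $B$ be a tame block of level $H$. For every initial state and all admissible contents, the proportion of slots of $B$ that are entered in a non-neutral state is at most $\bar\beta(B)$.*

*Proof.* We prove the bound by induction on $h$, for tame blocks $B$ of level $h$ and initial states $z$ that satisfy the following hypothesis: there is a set $J$ with $|J|\le h$ such that no admissible trajectory through $B$ from $z$ meets a hyperplane with index outside $J$. For $h=H$ the hypothesis is automatic.

Suppose first that all admissible trajectories from $z$ solve one affine system $V^c$. We can change the content of any slot while keeping the earlier contents, and the affine flow $\Phi^c$ is part of the summary. Hence every slot is entered in a neutral state. This settles $h=0$, where all trajectories stay in the chamber of $z$.

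Now let $h\ge1$ and $m=m_h$. Each slot has length at most $\sqrt{m_0}\le m^{1/8}$. Apply Lemma 2.5 to all admissible paths through $B$, with $L=m^2$. By (8), for large $n$,

$$\varepsilon=C_0n^{-1/2}m^{4N+2}\le C_0m_H^{-2}\le m^{-1/8}.$$

Case (a) was treated above, so assume (b). Rewriting its functional in terms of $\tilde Z$ multiplies each coefficient by a factor of at least one. After normalizing, we obtain $j\in J$ and a functional $\varphi$ of norm one such that, along every admissible trajectory,

$$\ell_j(y_t)=0\quad\Longrightarrow\quad|\langle\varphi,S_N(\tilde Z)_t\rangle|\le m^{-1/8}.$$

Within one child, $\tilde Z$ has length at most $m^{1/4}m^{1/8}m^{-1/2}=m^{-1/8}$. So throughout $B_a$,

$$\|S_N(\tilde Z)_t-\mathbf S_a\|\le2m^{-1/8}\|\mathbf S_a\|.$$

Also $\|\mathbf S_a\|\ge1$. Consequently, if $B_a$ is not $\varphi$-bad, then no admissible trajectory from $z$ meets $\{\ell_j=0\}$ during $B_a$. Every state in which such a trajectory enters $B_a$ therefore satisfies the induction hypothesis for $B_a$, with the set $J\setminus\{j\}$.

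The bad children contain a proportion at most $\beta(B)$ of the slots. Adding the inductive bounds for the other children gives $\bar\beta(B)$. ∎

#### 3.2.3 Results

Put $\kappa=2\omega\kappa_0$. Call a block $B$ of level $H$ *good* if it is tame and $\bar\beta(B)<n^{-\kappa}$. Goodness depends only on the summaries. Lemma 3.7 and a union bound give the following property.

> (N) In a good block, for any $r\le n^\kappa$ initial states and any admissible contents, some slot is entered in a neutral state by all $r$ trajectories.

By Lemma 3.6, $\mathbb E\,\bar\beta(B)\le CHm_0^{-4\omega}=O(n^{-2\kappa})$. The block has polynomially many slots in $m_0$, so by Gaussian tail bounds it is tame with probability tending to one. Hence it is good with probability at least $1/2$ for large $n$.

*Proof of Theorem 3.3.* By (8), for large $n$ the first $\lfloor n/2\rfloor$ steps contain at least $2\sqrt n$ disjoint blocks of level $H$. Let $G$ be the event that at least one of them is good. By independence,

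$$P_n(G)\ge1-2^{-2\sqrt n}\ge1-e^{-\sqrt n}.$$

Number the slots in these blocks $1,\dots,I$ in chronological order. Let $\mathcal D$ consist of their summaries $\psi_1,\dots,\psi_I$ and of all increments outside them. It determines $G$ and the second half of the increments. Given $\mathcal D$, the contents $\eta_s$ are independent, and by Lemma 3.5 their laws are atomless.

Identify $\mathbb R^{qd}$ with an interval by a Borel isomorphism, and take conditional distribution functions and quantiles. This gives Borel maps $R$ and $\hat U$ with two properties for almost every summary $\psi$. The map $R(\psi,\cdot)$ sends the uniform law on $[0,1)$ to the conditional law of the content, and $\hat U(\psi,R(\psi,u))=u$ for almost every $u$. We can thus sample $P_n$ by drawing $\mathcal D$, drawing independent uniform variables $U_1,\dots,U_I$, and setting $\eta_s=R(\psi_s,U_s)$.

Let $\iota\in[0,1)$ be the image of the last $\lceil n/2\rceil$ increments under a Borel isomorphism. Define $Q_n$ by the same sampling procedure, except that on $G$ the last variable $U_I$ is determined by

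$$U_1+\dots+U_I=\iota\pmod1. \tag{12}$$

Given $\mathcal D$, any $I-1$ of the variables $U_s$ are still independent and uniform. In particular, almost surely each $\eta_s$ is admissible and $U_s=\hat U(\Psi(\eta_s),\eta_s)$. On $G$, equation (12) therefore expresses the second half of the increments as a Borel function of the first half. This proves (ii). Under $P_n$ the two halves are independent and have densities, so that event is null.

For (i), fix $y_1,\dots,y_r$ and condition on $\mathcal D$. Off $G$ the two conditional laws agree. On $G$, sample from $Q_n$ and let $s_*$ be the first slot that all $r$ trajectories enter in a neutral state. It exists by (N). Replace $U_{s_*}$ by a fresh independent uniform variable. By neutrality, the $r$ states at the end of that slot do not change, and so neither do the terminal states.

It remains to identify the law of the modified vector. The event $\{s_*=s\}$ depends only on $U_1,\dots,U_{s-1}$, and the variables $(U_t)_{t\ne s}$ are independent and uniform. Hence the law of the modified vector, restricted to this event, is Lebesgue measure on the subset $\{s_*=s\}$ of $[0,1)^I$. By (N), these subsets partition the cube up to a null set. The modified vector is therefore uniform, and the modified path has the conditional law of $P_n$. Integrating over $\mathcal D$ proves (i). ∎

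*Proof of Theorem 3.4.* Take $\mu=0$ and $\Sigma=\mathrm{Id}$. By Lemma 3.5, we can choose summaries for the first block of level $H$ such that the block is good and every slot has at least two admissible contents. Select two contents for each slot, labelled $0$ and $1$, and set all later spatial increments to zero. Let $K_n$ be the resulting set of paths, and let $\chi$ be $-1$ raised to the sum of the labels.

Fix $r\le n^\kappa$ initial values. For a path in $K_n$, switch the content of the first slot that all $r$ trajectories enter in a neutral state. This changes no state at any slot boundary. It is therefore an involution of $K_n$ that preserves the $r$ terminal states and reverses $\chi$. This gives the identity in (7). The inequality follows because $\chi(\chi-F)$ has average $1$ over $K_n$.

All paths in $K_n$ are within $Cn^{-1/2}m_H^2$ of the path $t\mapsto te_0$ in total variation. By (8) this distance tends to zero. The union $K$ of that path and of all the sets $K_n$ is thus compact. Given $r$, choose $n$ with $n^\kappa\ge r$, and extend $\chi$ continuously from $K_n$ to $K$. The extension has distance at least $1$ from every readout of order $r$. ∎

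### 3.3 Smooth activations

The obstruction does not require a kink. It also appears for smooth activations that saturate exactly.

**Theorem 3.8.** *Let $0<\epsilon<1$, and let $\sigma:\mathbb R\to[1,1+\epsilon]$ be a $C^\infty$ function that is constant on each of $(-\infty,-1]$ and $[1,\infty)$. Suppose that every row $\alpha$ of every matrix $A_i$ in (1) satisfies*

$$\Big|\sum_l\alpha_l\Big|>\epsilon\sum_l|\alpha_l|. \tag{13}$$

*(a) Some path without time augmentation has non-trivial signature and identity flow.*

*(b) There is $\kappa_1>0$ such that, for all large $n$, some labelled finite set of $n$-step paths satisfies (7) for all readouts of order at most $\kappa_1n$.*

*Proof.* By (13), there is $\gamma>0$ such that, for every row $\alpha$, the function $v\mapsto\langle\alpha,v\rangle$ has constant sign and modulus at least $\gamma$ on $[1,1+\epsilon]^k$. Call the $k(d+1)$ coordinates of the vectors $A_iy_t+b_i$ *pre-activations*. Along a driver with non-decreasing components, each pre-activation is monotone and moves by at least $\gamma$ per unit length. It thus lies in $[-2,2]$ during at most one stretch, of length at most $4/\gamma$. Put $C_2=k(d+1)(2+4/\gamma)$.

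(a) Let $u_a$ be the segment $ae_1$ for $a=1,\dots,p$, where $p>C_2$. For every $y$ there is then an $a$ such that all pre-activations at $\Phi_{u_a}(y)$ lie outside $[-2,2]$. Let $g$ be the boundary of a square of perimeter $\theta$ with sides parallel to $e_0$ and $e_1$, and take $\Gamma$ from Lemma 3.1.

The fields are bounded and Lipschitz, so the flow of each factor of $\Gamma$ moves every point by $O(\theta)$. During every $a$-visit the state is therefore within $O(\theta)$ of $\Phi_{u_a}(y)$, uniformly in $y$. For small $\theta$ the fields are constant there, so each $a$-visit returns its initial state. Now (B) gives $\Phi_\Gamma(y)=y$.

(b) Use $\lfloor n/2\rfloor$ slots of two steps, with spatial increments $e_1$ and $2e_1$ in either order. Give any remaining step spatial increment zero. Along any trajectory, all pre-activations avoid $[-2,2]$ throughout all but at most $C_2$ slots. In such a slot the fields take constant values along the trajectory.

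Solve the equation with these constant fields and the two steps exchanged. The solution has the same endpoints. Its pre-activations are monotone, so they stay in the same half-lines, and it is the true solution. The slot is therefore entered in a state that both contents map to the same point.

If $rC_2<\lfloor n/2\rfloor$, some slot has this property for all $r$ trajectories. The involution in the proof of Theorem 3.4 then gives (7). ∎

**Remark 3.9.** Condition (13) holds whenever all matrix entries are positive. For independent entries uniform on $[0,1]$, universality and reconstruction therefore fail almost surely for every such $\sigma$, in every dimension. For any absolutely continuous law of the weights, the probability of (13) tends to one as $\epsilon\to0$.

## 4. Conclusion

Running one reservoir from all initial values never gives a universal linear feature set when its vector fields are continuous and piecewise affine. Without time augmentation, the flow itself loses part of the signature. With time augmentation, the flow may retain the path, but universality on $n$-step series needs readouts of order greater than $n^\kappa$ for large $n$. Readouts of order at most $n^\kappa$ that are integrable term by term have the same mean under sampled Brownian motion and under a process that is almost singular to it. Together with the smooth examples, this shows that the analyticity assumed by Akyildirim et al. (2022) cannot be relaxed to piecewise linearity or to $C^\infty$ smoothness.

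The results have limits. They concern the exact solution of the controlled equation, not its Euler discretization. The examples depend on the vector fields, and the predictor in Theorem 3.3 is only measurable. We have not optimized $\kappa$, and Remark 2.4 shows that $n^\kappa$ cannot be replaced by $n$ in general. Finally, our arguments do not decide the density statement for analytic activations such as $\tanh$.

## References

Akyildirim, E., Gambara, M., Teichmann, J., Zhou, S., 2022. Applications of signature methods to market anomaly detection. arXiv:2201.02441.

Brin, M.G., Squier, C.C., 1985. Groups of piecewise linear homeomorphisms of the real line. *Inventiones Mathematicae* 79, 485–498.

Camlibel, M.K., Pang, J.-S., Shen, J., 2006. Conewise linear systems: non-Zenoness and observability. *SIAM Journal on Control and Optimization* 45, 1769–1800.

Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

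Cuchiero, C., Gonon, L., Grigoryeva, L., Ortega, J.-P., Teichmann, J., 2022. Discrete-time signatures and randomness in reservoir computing. *IEEE Transactions on Neural Networks and Learning Systems* 33, 6321–6330.

Demaine, E.D., Demaine, M.L., Minsky, Y.N., Mitchell, J.S.B., Rivest, R.L., Pătraşcu, M., 2014. Picture-hanging puzzles. *Theory of Computing Systems* 54, 531–550.

Föllmer, H., Wu, C.-T., Yor, M., 2000. On weak Brownian motions of arbitrary order. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 36, 447–487.

Friz, P.K., Victoir, N.B., 2010. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press.

Glückstad, M., Muça Cirone, N., Teichmann, J., 2025. Signature reconstruction from randomized signatures. arXiv:2502.03163.

Kidger, P., Morrill, J., Foster, J., Lyons, T., 2020. Neural controlled differential equations for irregular time series. *Advances in Neural Information Processing Systems* 33.

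Minsky, M., Papert, S., 1969. *Perceptrons*. MIT Press.

Muça Cirone, N., Lemercier, M., Salvi, C., 2023. Neural signature kernels as infinite-width-depth-limits of controlled ResNets. *Proceedings of the 40th International Conference on Machine Learning*. arXiv:2303.17671.
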